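\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmax}{h_{\max}}
\newcommand{\StoSOO}{\texttt{StoSOO}}

\title{Stochastic Simultaneous Optimistic Optimization:\\
A Corrected Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the loss bound of Valko, Carpentier and Munos for \StoSOO{}, an
algorithm that maximizes a noisy function of unknown smoothness. The bound is
false as printed: the output rule can incur a constant loss, and the bound omits
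a dependence on the branching factor that no algorithm can avoid. We correct
both points and leave the sampling rule unchanged. The corrected theorem follows
from one count of the traversals of the tree, with no induction on the depth. In
near-optimality dimension zero it gives the announced rate
$O(\log^2(n)/\sqrt n)$ under the original smoothness and packing assumptions.
\end{abstract}

\section{Introduction}

We wish to maximize an unknown function $f:\X\to\mathbb{R}$ from $n$ noisy
evaluations. An algorithm chooses points $x_1,\dots,x_n$ one after another,
observes rewards $r_t$ with $\E[r_t\mid x_t]=f(x_t)$, and returns a point
$x(n)$. We fix a global maximizer $x^*$, write $f^*=f(x^*)$, and study the loss
\[
R_n=f^*-f(x(n)).
\]

For this problem, \citet{valko2013} introduced \StoSOO{}, which searches a
$K$-ary tree of cells without knowing how smooth $f$ is. Their main result, their
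Theorem~1, asserts that with probability $1-\delta$,
\begin{equation}\label{eq:claim}
R_n\le 2\eps+w\bigl(\min(h(n)-1,\,h_\eps,\,\hmax)\bigr).
\end{equation}
Here $\eps$ is the accuracy of the estimates, $w(h)$ bounds the size of the cells
of depth $h$, and the three depths reflect the budget, the noise and the depth
limit. Sections~\ref{sec:algo} and~\ref{sec:analysis} give the definitions.

In this paper we give a short proof of \eqref{eq:claim} after two corrections to
the statement. \textbf{We do not prove the theorem exactly as printed, because it
is false.}
\begin{enumerate}
\item \emph{The output must change.} The original rule returns the best node on
the deepest expanded level. For one fixed function on $[0,1]$, its loss is at
least $1/2$ for all large $n$, while the right side of \eqref{eq:claim} tends to
zero (Proposition~\ref{prop:output}). We return the best of all expanded nodes.
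\item \emph{The branching factor must enter.} The printed $h(n)$ is defined
through packings at ratio $\nu/3$, whatever $K$ is. With that definition no
algorithm satisfies \eqref{eq:claim} (Proposition~\ref{prop:K}). We obtain
\eqref{eq:claim} by packing at a ratio $\nu/\lambda$ and doubling the packing
constant. When $w$ decreases geometrically, $\lambda$ is of order $\sqrt K$.
\end{enumerate}
Our Theorem~\ref{thm:main} also covers the original ratio $\nu/3$, at a smaller
depth. This is enough to recover the announced rate
(Corollary~\ref{cor:rate}). Throughout, rewards lie in $[0,1]$, the range for
which the confidence widths of \StoSOO{} are calibrated.\footnote{\citet{valko2013}
write $|r_t|\le1$, but use Hoeffding's inequality for a range of length one. For
rewards in $[-1,1]$, apply our results to $(1+r_t)/2$. This doubles the widths
and $\eps$.}

\section{Background}

\StoSOO{} is the noisy counterpart of SOO \citep{munos2011}, and
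\citet{munos2014} surveys this family of methods. Its relatives DOO
\citep{munos2011} and HOO \citep{bubeck2011} take the smoothness as an input. The
later algorithms POO \citep{grill2015} and StroquOOL \citep{bartlett2019} adapt
to it for a wider class of functions. StroquOOL has a succinct analysis, but it
samples differently, completing each depth before it starts the next. We know of
no earlier simplification or correction of the analysis of \StoSOO{}.

The original proof bounds, by induction on $h$, the time at which the cell of
depth $h$ containing $x^*$ is expanded. It then distinguishes cases according to
the order of the three depths in \eqref{eq:claim}. Two of its steps fail.
Lemma~2 of \citet{valko2013} shows that the relevant \emph{expanded} nodes are
near-optimal, and then uses this for nodes that are merely \emph{evaluated}. The
last step of their theorem compares the deepest expanded node with a node that
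the algorithm need never have compared it with.

We replace the induction and the cases by one inequality. If the target cell is
never expanded, the number $S$ of traversals is at most a known quantity plus
$S/2$. The second term pays for the evaluations that the original argument
overlooks.

The ingredients are known. The confidence event, the packing argument and the
computations in our corollaries are adapted from \citet{valko2013}. The
comparison with the leaf containing $x^*$ comes from the analysis of SOO, and
counting over all depths at once is how DOO and optimistic planning are analyzed
\citep{munos2011,hren2008}. We bound the evaluations of a poor node by the
standard argument of \citet{auer2002}, which \citet{bubeck2011} use on trees.
SOO and StroquOOL both choose their output across all depths. Our contribution is
the inequality for $S$, the corrected statement and the two counterexamples.

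\section{Algorithm}\label{sec:algo}

The algorithm is given an infinite $K$-ary tree. Each node $v$ has a cell
$\X_v\subseteq\X$ and a representative $x_v\in\X_v$. The root has depth $0$ and
cell $\X$, and the cells of the children of $v$ partition $\X_v$. We call $v$
\emph{optimal} if $x^*\in\X_v$. There is exactly one optimal node at each depth.

\subsection{Assumptions}

We use the assumptions of \citet{valko2013}. Let $\ell$ be a semi-metric on $\X$,
that is, a nonnegative symmetric function vanishing exactly on the diagonal. The
algorithm does not know $\ell$.
\begin{itemize}
\item[\textbf{A1}] Every $x\in\X$ satisfies $f^*-f(x)\le\ell(x,x^*)$.
\item[\textbf{A2}] There are a decreasing sequence $w(h)>0$ and a constant
$\nu>0$ with the following property. If $v$ has depth $h$, then
$\ell(x_v,x)\le w(h)$ for all $x\in\X_v$, and $\X_v$ contains the $\ell$-ball
with center $x_v$ and radius $\nu w(h)$.
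\end{itemize}
Together they give
\begin{equation}\label{eq:opt}
f(x_v)\ge f^*-w(h)\qquad\text{for the optimal node $v$ of depth $h$.}
\end{equation}
Each evaluation at $x$ is a fresh draw from a distribution on $[0,1]$ with mean
$f(x)$.

\subsection{Stochastic SOO}

The parameters are the budget $n\ge8$, integers $k,\hmax\ge1$, and
$\delta\in(0,1)$. Put
\[
L=\log(nk/\delta)>2,\qquad \beta(u)=\sqrt{L/(2u)},\qquad \eps=\beta(k).
\]
A node $v$ with $u$ samples of mean $\hat\mu_v$ has the $b$-value
$b_v=\hat\mu_v+\beta(u)$, with $b_v=\infty$ if $u=0$.

The search tree starts as the root alone and grows by \emph{traversals}. A
traversal sets $b_{\max}=-\infty$ and goes through the depths $h=0,\dots,\hmax$
in order. At each depth that has a leaf, it selects a leaf $v$ with the largest
$b$-value. If $b_v\ge b_{\max}$, it \emph{acts} on $v$:
\begin{itemize}
\item if $v$ has fewer than $k$ samples, it \emph{evaluates} $f$ once at $x_v$;
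\item otherwise it \emph{expands} $v$, adding its $K$ children, and sets
$b_{\max}=b_v$.
\end{itemize}
The run stops after $n$ evaluations, or when no leaf of depth at most $\hmax$
remains. A traversal acts at most once per depth. It makes at most $\hmax$
evaluations, since the root is evaluated only while it is the sole node.

This is the original sampling rule. The output is the representative of a node
that maximizes $\hat\mu_v$. Under the \emph{original output rule}, the maximum is
over the expanded nodes of greatest depth. \textbf{We take it over all expanded
nodes.}

\section{Analysis}\label{sec:analysis}

Fix a number $\lambda\ge3$, which appears only in the analysis. The original
statement has $\lambda=3$. For $\eta>0$, let
$\X_\eta=\{x\in\X: f(x)\ge f^*-\eta\}$.

\begin{definition}\label{def:dim}
The $\nu/\lambda$-near-optimality dimension is the least $d\ge0$ for which there
is a constant $C$ such that, at every scale $\eta$, any family of disjoint
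$\ell$-balls of radius $\nu\eta/\lambda$ centered in $\X_\eta$ has fewer than
$C\eta^{-d}$ members.\footnote{For $d>0$ this can hold only on a bounded range of
scales. We use it only for $\eta\le\lambda w(0)+2\eps$.}
\end{definition}

We begin with the confidence bounds that the proof needs.

\begin{lemma}\label{lem:xi}
Let $\xi$ be the event that, whenever a node $v$ has $u\ge1$ samples,
\begin{align}
\hat\mu_v&\ge f(x_v)-\beta(u)&&\text{if $v$ is optimal,}\label{eq:low}\\
\hat\mu_v&\le f(x_v)+\beta(u)&&\text{if $v$ is not optimal, or if $u=k$.}
\label{eq:up}
\end{align}
Then $\P(\xi)\ge1-\delta$.
\end{lemma}

\begin{proof}
Draw all $k$ rewards of a node when it is first evaluated, and reveal them one at
a time. Conditionally on the past at that moment, Hoeffding's inequality
\citep{hoeffding1963} shows that each of its inequalities fails with probability
at most $e^{-2u\beta(u)^2}=\delta/(nk)$. Since $\beta(1)>1$, \eqref{eq:low}
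cannot fail for $u=1$. This leaves at most $k$ inequalities for each of at most
$n$ evaluated nodes, and a union bound concludes.
\end{proof}

The next lemma is the whole analysis of the search. Let $I_h$ be the set of nodes
$v$ of depth $h$ with $f(x_v)\ge f^*-\lambda w(h)$. By \eqref{eq:opt}, it
contains the optimal node of depth $h$.

\begin{lemma}\label{lem:count}
Let $0\le H\le\hmax$ satisfy $n>2(k+1)\hmax\sum_{h=0}^H|I_h|$ and
\begin{equation}\label{eq:cond}
10K\sum_{h=1}^H\frac{\eps^2}{w(h)^2}\le(\lambda-1)^2 .
\end{equation}
Then, on $\xi$, the optimal node of depth $H$ is expanded.
\end{lemma}

\begin{proof}
Suppose that it is not. Then the run spends its whole budget, so $n\le\hmax S$,
where $S$ is the number of traversals started.

Each of the first $S-1$ traversals begins with an optimal leaf of some depth
$g\le H$. By \eqref{eq:opt} and \eqref{eq:low}, the $b$-value of this leaf is at
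least $f^*-w(g)$. Either the traversal acts at depth $g$ on a node whose
$b$-value is at least as large, or it has already expanded a shallower node whose
$b$-value is larger. As $w$ decreases, in both cases it acts on a node $v$ of
some depth $h\le H$ with
\begin{equation}\label{eq:charge}
b_v\ge f^*-w(h).
\end{equation}
Charge the traversal to $v$. A node has a different number $u\in\{0,\dots,k\}$ of
samples each time it is charged. So each node of $I_h$ is charged at most $k+1$
times, and the unexpanded optimal node of depth $H$ at most $k$ times.

Now let $v\notin I_h$ have depth $h$. Then $h\ge1$, and $\Delta=f^*-w(h)-f(x_v)$
satisfies $(\lambda-1)w(h)<\Delta\le1$. By \eqref{eq:up} and \eqref{eq:charge}, a
charge with $u\ge1$ requires $2\beta(u)\ge\Delta$, that is, $u\le2L/\Delta^2$.
So the number of charges to $v$ is at most
\[
1+\frac{2L}{\Delta^2}\le\frac{5L}{2\Delta^2}
\le\frac{5k\eps^2}{(\lambda-1)^2w(h)^2}.
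\]
The search tree has at most $KS/k$ nodes of depth $h$, because depth $h-1$
receives at most $S$ evaluations and each expansion needs $k$ of them. Adding all
charges and using \eqref{eq:cond},
\[
S\le(k+1)\sum_{h=0}^H|I_h|
+\frac{KS}{k}\sum_{h=1}^H\frac{5k\eps^2}{(\lambda-1)^2w(h)^2}
\le(k+1)\sum_{h=0}^H|I_h|+\frac S2 .
\]
Hence $n\le\hmax S\le2(k+1)\hmax\sum_{h=0}^H|I_h|$, a contradiction.
\end{proof}

We can now bound the loss. Let $h_\eps=\min\{h\ge0:w(h+1)<\eps\}$, with
$\min\emptyset=\infty$.

\begin{theorem}\label{thm:main}
Suppose that A1 and A2 hold, and let $d$ and $C$ be as in
Definition~\ref{def:dim}. Let $h(n)$ be the least $h\ge0$ with
\begin{equation}\label{eq:hn}
2C(k+1)\hmax\sum_{l=0}^h\bigl(w(l)+2\eps\bigr)^{-d}\ge n .
\end{equation}
With probability at least $1-\delta$,
\[
R_n\le2\eps+w(H)
\]
for every depth $0\le H\le\min(h(n)-1,h_\eps,\hmax)$ that satisfies
\eqref{eq:cond}. In particular, if $h(n)\ge1$ and $\lambda$ is chosen so that
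\eqref{eq:cond} holds at depth $\min(h_\eps,\hmax)$, then \eqref{eq:claim} holds
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By A2, the nodes of $I_h$ give disjoint balls of radius $\nu w(h)$ centered in
$\X_{\lambda w(h)}$. For $1\le h\le H$ we have $w(h)\ge\eps$, and so
\[
|I_h|\le C(\lambda w(h))^{-d}\le C(w(h)+2\eps)^{-d}.
\]
Also $|I_0|=1\le C(w(0)+2\eps)^{-d}$, since a single ball around $x^*$ is a
disjoint family. As $H<h(n)$, Lemma~\ref{lem:count} applies, and on $\xi$ the
optimal node $o$ of depth $H$ is expanded. Both $o$ and the returned node $v$
have $k$ samples, so
\[
f(x_v)\ge\hat\mu_v-\eps\ge\hat\mu_o-\eps\ge f(x_o)-2\eps\ge f^*-w(H)-2\eps .
\qedhere
\]
\end{proof}

A suitable $\lambda$ always exists. If $w(h)=c\gamma^h$ with $0<\gamma<1$, the
sum in \eqref{eq:cond} is at most $1/(1-\gamma^2)$ for $H\le h_\eps$. Then
\[
\lambda=1+\sqrt{10K/(1-\gamma^2)}
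\]
works for all $n$, $k$, $\hmax$ and $\delta$. The printed theorem asserts
\eqref{eq:claim} with $\lambda=3$, without the factor $2$ in \eqref{eq:hn}, and
for the original output rule. Our proof does cover that rule when $H=\hmax$ is
admissible, since $o$ then lies on the deepest expanded level.

\section{The case $d=0$}

The main application has $d=0$ and geometrically shrinking cells. Here we keep
the original ratio $\nu/3$, and $K$ affects only a constant.

\begin{corollary}\label{cor:finite}
Let $w(h)=c\gamma^h$ with $0<\gamma<1$, and let the $\nu/3$-near-optimality
dimension be $0$, with constant $C$. Put $A=\sqrt{5K/(2(1-\gamma^2))}$ and
$q=n/(2C(k+1)\hmax)$. If $q>1$, then
\[
\E[R_n]\le(2+A/\gamma)\,\eps+c\gamma^{\min(q-2,\,\hmax)}+\delta .
\]
\end{corollary}

\begin{proof}
We have $h(n)=\lceil q\rceil-1\ge1$. Let $h'=\min\{h\ge0:w(h+1)<A\eps\}$. Then
$h'\le h_\eps$ and $w(h')<A\eps/\gamma$. Take $H=\min(h(n)-1,h',\hmax)$. The left
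side of \eqref{eq:cond} is at most $10K/(A^2(1-\gamma^2))=4$, so
Theorem~\ref{thm:main} applies with $\lambda=3$. On the exceptional event we use
$R_n\le1$.
\end{proof}

\begin{corollary}\label{cor:rate}
With $w$ and the dimension as in Corollary~\ref{cor:finite}, the parameters
\begin{equation}\label{eq:params}
k=\lceil n/\log^3(n)\rceil,\qquad\hmax=\lfloor\sqrt{n/k}\rfloor,\qquad
\delta=1/\sqrt n
\end{equation}
give $\E[R_n]=O(\log^2(n)/\sqrt n)$.
\end{corollary}

\begin{proof}
Here $\eps=O(\log^2(n)/\sqrt n)$. Both $q$ and $\hmax$ are of order
$\log^{3/2}(n)$, so the middle term in Corollary~\ref{cor:finite} is
$o(1/\sqrt n)$.
\end{proof}

\subsection{Counterexamples}

We now show that the printed theorem fails for two separate reasons. Both
examples are noiseless and have $d=0$. Nothing above depends on them.

The first exploits the fact that nearly tied siblings share the evaluations at
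their depth. The search therefore descends slowly near the maximum, and a poor
branch can outrun it.

\begin{proposition}\label{prop:output}
There is a function on $[0,1]$ that satisfies A1 and A2 with $K=6$ and geometric
$w$, and has $d=0$ for every $\lambda$, such that \StoSOO{} with the parameters
\eqref{eq:params} and the original output rule has $R_n\ge1/2$ for all large $n$.
\end{proposition}

For any fixed $\lambda$ and $C$, the right side of \eqref{eq:claim} tends to zero
in this example. Thus Theorem~1 and Corollaries~1 and~2 of \citet{valko2013} all
fail for the original output rule.

\begin{proof}
At depth $h$, cut $[0,1]$ into $6^h$ equal intervals. Let $(h,i)$ be the $i$-th
from the left, represented by its midpoint $x_{h,i}=(2i-1)/(2\cdot6^h)$. Distinct
nodes have distinct midpoints. Define
\[
f(x)=\begin{cases}
x&\text{if }x>35/36,\\
1/(2i)&\text{if }x=x_{h,i}\le35/36,\\
0&\text{otherwise.}
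\end{cases}
\]
A1 and A2 hold with $x^*=1$, $\ell(x,y)=36|x-y|$, $w(h)=18\cdot6^{-h}$ and
$\nu=1/2$. Since $\X_\eta\subseteq[1-\eta,1]$ for $\eta<1/2$, we have $d=0$ for
every $\lambda$.

Call $(2,36)$ and its descendants \emph{good}, and all other nodes \emph{poor}.
A poor node $(h,i)$ has value $1/(2i)\le1/2$. Take $n$ large and put
\[
m=1+\lceil2\log_6n\rceil,\qquad p(h)=5\max(h-m,0),\qquad g=\hmax-2 .
\]

\emph{Step 1: no good node of depth $h$ exists during the first $(h+p(h)+5)k$
traversals.}
Consider the ancestor of such a node at depth $j<h$. It has $k$ samples when it
is expanded. If $j=1$ or $j\ge m$, so do its five siblings, because a sibling
with fewer samples would be a leaf with a larger $b$-value. Indeed, for $j=1$ the
ancestor has the smallest of the six values. For $j\ge m$ the six values differ
by at most $6^{1-m}\le n^{-2}<\beta(k-1)-\beta(k)$.

This accounts for $(h+p(h)+5)k$ evaluations. Those of depth $j$ come before the
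traversal that expands the ancestor of depth $j$, and those of depth $j+1$ come no
earlier than it. So they all lie in distinct traversals, which precede the one
that creates the good node.

\emph{Step 2: the leftmost nodes are expanded sooner.}
Call a traversal \emph{regular} if it is not the last, expands no node, and
evaluates only nodes that already have at least $\sqrt k$ samples. The search
tree has at most $1+6n/k$ nodes, so only $O(\sqrt k\,n/k)=o(k)$ traversals are
not regular. Let
\[
B=\{(h,i):0\le h\le g,\ 1\le i\le1+p(h)\}.
\]
The nodes of $B$ are poor, and $B$ is closed under moving left and under taking
parents. The value of $(h,i)\in B$ exceeds that of any poor node $(h,i')$ with
$i'>i$ by at least $1/(2i(i+1))$. This gap is larger than $\beta(\sqrt k)$,
because $i=O(\log^{3/2}n)$. So if $(h,i)$ is the leftmost leaf of depth $h$ and
no good node of depth $h$ exists, a regular traversal evaluates $(h,i)$.

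We claim that each $(h,i)\in B$ is expanded before regular traversal number
$(h+i)k+1$, if there is one. Take a counterexample with $h+i$ least. Its parent,
if any, and the nodes to its left are expanded before regular traversal number
$(h+i-1)k+1$. It is therefore the leftmost leaf of depth $h$ in the $k+1$ regular
traversals numbered $(h+i-1)k+1,\dots,(h+i)k+1$. These lie among the first
$(h+p(h)+2)k$ traversals, so by Step~1 each of them evaluates it. But no node is
evaluated $k+1$ times.

\emph{Step 3: the deepest expanded nodes are poor.}
Since $m=o(\hmax)$, we have $|B|\sim\frac52\hmax^2\sim\frac52\,n/k$. So some node
of $B$ is never expanded, and the run spends its whole budget. By Step~2 there
are at most $(g+p(g)+1)k+o(k)$ traversals. By Step~1, no good node of depth $g$
or more is ever created.

On the other hand, there are at least $n/\hmax\ge(g+2)k$ traversals, so more than
$(g+1)k$ are regular. By Step~2, the node $(g,1)$ is expanded. The deepest
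expanded level thus contains only poor nodes, and $R_n\ge1/2$.
\end{proof}

Changing the output is not enough. The second example is the usual needle in a
haystack, with a semi-metric that hides the haystack from packings at ratio
$\nu/3$.

\begin{proposition}\label{prop:K}
Define $h(n)$ as printed, with $\lambda=3$ and without the factor $2$ in
\eqref{eq:hn}. There are a tree of cells and parameters $n,k,\hmax,\delta$ such
that every algorithm violates \eqref{eq:claim}, with probability greater than
$\delta$, on some instance that satisfies A1 and A2 with $d=0$ and $C=3$.
\end{proposition}

\begin{proof}
Let $\X$ be the set of infinite sequences over $\{1,\dots,K\}$. A cell consists
of the sequences with a given prefix, and is represented by that prefix followed
by ones. Let $\rho(x,y)=5^{-j}$, where $j$ is the length of the longest common
prefix of $x$ and $y$. For $a\in\{1,\dots,K\}$, put $x^*=(a,1,1,\dots)$ and
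\[
f(x)=1-\rho(x,x^*),\qquad
\ell(x,y)=\begin{cases}
\rho(x,y)&\text{if }x^*\in\{x,y\},\\
\rho(x,y)/4&\text{otherwise.}
\end{cases}
\]
A1 and A2 hold with $w(h)=5^{-h}$ and $\nu=1$. Any two points of
$\X_\eta\setminus\{x^*\}$ are at $\ell$-distance at most $\eta/4$. So at most two
balls of radius $\eta/3$ centered in $\X_\eta$ can be disjoint, which gives $d=0$
and $C=3$.

Take $\hmax=1$, $\delta=1/2$, $n=7(k+1)$ and $K=4(n+1)$, with $k$ so large that
$\eps\le1/5$. Then $h(n)=2$ and $h_\eps\ge1$, so \eqref{eq:claim} implies
$R_n\le3/5$. But $f$ vanishes outside the $a$-th cell of depth one. Run any
algorithm with all rewards equal to zero. Its queries and its output meet at most
$n+1$ cells of depth one, so some cell $a$ is missed with probability at least
$3/4$. On the instance given by that $a$, we have $R_n=1$ with probability at
least $3/4$.
\end{proof}

\section{Conclusion}

The printed loss bound for \StoSOO{} is false, but the sampling rule achieves the
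announced rate once the output is chosen among all expanded nodes. The proof
needs only a confidence event, a count of traversals and a packing bound. We
showed that both the output rule and the $K$-free form of the bound must change.
We have not shown that condition \eqref{eq:cond} or the factor $2$ in
\eqref{eq:hn} is the best possible.

\begin{thebibliography}{9}

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Bartlett et~al.(2019)]{bartlett2019}
P.~L. Bartlett, V.~Gabillon, and M.~Valko.
A simple parameter-free and adaptive approach to optimization under a minimal
local smoothness assumption.
In \emph{Algorithmic Learning Theory}, 2019. arXiv:1810.00997.

\bibitem[Bubeck et~al.(2011)]{bubeck2011}
S.~Bubeck, R.~Munos, G.~Stoltz, and C.~Szepesv\'ari.
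$\mathcal X$-armed bandits.
\emph{Journal of Machine Learning Research}, 12:1655--1695, 2011.

\bibitem[Grill et~al.(2015)]{grill2015}
J.-B. Grill, M.~Valko, and R.~Munos.
Black-box optimization of noisy functions with unknown smoothness.
In \emph{Neural Information Processing Systems}, 2015. arXiv:2605.02462.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hren and Munos(2008)]{hren2008}
J.-F. Hren and R.~Munos.
Optimistic planning of deterministic systems.
In \emph{European Workshop on Reinforcement Learning}, 2008.

\bibitem[Munos(2011)]{munos2011}
R.~Munos.
Optimistic optimization of a deterministic function without the knowledge of its
smoothness.
In \emph{Neural Information Processing Systems}, 2011.

\bibitem[Munos(2014)]{munos2014}
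R.~Munos.
From bandits to Monte-Carlo tree search: The optimistic principle applied to
optimization and planning.
\emph{Foundations and Trends in Machine Learning}, 7(1):1--129, 2014.

\bibitem[Valko et~al.(2013)]{valko2013}
M.~Valko, A.~Carpentier, and R.~Munos.
Stochastic simultaneous optimistic optimization.
In \emph{International Conference on Machine Learning}, 2013. arXiv:2604.24537.

\end{thebibliography}

\end{document}
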